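\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\bidiag}{\textsc{BiDiag}}
\newcommand{\chase}{\textsc{Chase}}

\title{Bidiagonalization by Eliminations:\\ the Price of Avoiding Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduction of a dense $n\times n$ matrix to bidiagonal form by Householder or Givens eliminations. The one-stage algorithm performs about $n^2$ eliminations and is memory bound. Going through band forms saves communication, but each extra stage adds about $n^2$ eliminations, which are later replayed on the singular vectors. We prove that this overhead is unavoidable for algorithms that rely only on structural zeros and make no idle step, when transformations are generated in the order of the elimination list and nothing is recomputed. The trees, the intermediate patterns and the schedule of the updates are arbitrary. With a budget of $\alpha n^2$ eliminations and a fast memory of $M$ words, $n^{5/3}\le M\le c_\alpha n^2$, the least number of words moved is $\Theta(n^3)$ for $1\le\alpha<2$, $\Theta(n^4/M)$ for $2\le\alpha<3$, and $O(n^3/\sqrt M)$ for $\alpha\ge3$. The $\Omega(n^3)$ bound also holds for all smaller memories, and under arbitrary linear reorganization of the updates, recomputation included. Corresponding bounds follow for the number of synchronizations in distributed memory.
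\end{abstract}

\section{Introduction}

This paper is about the cost of making bidiagonalization communicate less. Bidiagonalization is the first part of most dense solvers for the singular value decomposition (SVD), and their designers face an old choice. They can reduce the matrix in one stage, and read the trailing matrix once for every column. Or they can reduce it to a band with efficient kernels and then reduce the band. The second option generates twice as many transformation parameters, which doubles the work of transforming the singular vectors back.

Faverge, Langou, Robert and Dongarra~\cite{FLRD} showed how much freedom the tiled framework offers: any reduction tree can be used in any panel, and a QR factorization can be inserted at any point. They close with two problems. One is to understand the trade-off that arises when singular vectors are wanted. The other is to make the band-to-bidiagonal stage scale, since their code runs it on one node. Behind both lies one question: can a clever choice of eliminations give the communication of a multi-stage algorithm without its extra transformations?

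We show that it cannot, and we find the exact thresholds. Let $N$ be the number of scalar eliminations, $M$ the size of the fast memory, and $Q$ the number of words moved. With long reflectors, replaying the transformations on $n$ left and $n$ right vectors takes about $4nN$ flops. Our lower bounds cover every elimination list whose zeros are structural and which has no idle step. Transformations are generated in list order and, unless stated otherwise, nothing is recomputed (Section~\ref{sec.algos}). For fixed $\eps>0$, large $n$ and $M\le c_\eps n^2$, we obtain:
\begin{itemize}
\item \emph{A threshold at $2n^2$.} If $N\le(2-\eps)n^2$, then $Q=\Omega(n^3)$. Below the elimination count of the two-stage algorithm, even a fast memory holding a small constant fraction of the matrix saves only a constant factor. This remains true for all linear reorganizations of the updates, such as WY blocking and the delayed updates of LAPACK.
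\item \emph{A threshold at $3n^2$.} If $N\le(3-\eps)n^2$, then $Q=\Omega(\min\{n^4/M,\,n^{7/3}\})$. For $n^{4/3}\ll M\ll n^2$, reaching the traffic $O(n^3/\sqrt M)$ of matrix multiplication therefore costs a full third stage.
\item \emph{Sharpness.} Three stages reach that traffic with $N\le3n^2$, and two stages reach $O(n^4/M)$ with $N\le2n^2$, as soon as $M$ exceeds a constant multiple of $n$.
\item \emph{Synchronizations.} On $P$ processors with $O(n^2/P)$ words each, the same two budgets force $\Omega(n)$ and $\Omega(\min\{P,n^{1/3}\})$ supersteps. For $P\le n^{1/3}$, gathering the band on one node is thus optimal in this measure, unless one pays for a third stage.
\end{itemize}

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.algos} defines the model and gives the upper bounds. Section~\ref{sec.lower} proves the lower bounds, and Section~\ref{sec.conclusion} lists what remains open.

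\section{Related Work}
\label{sec.related}

\noindent{\bf One-stage reduction.}
The algorithm of Golub and Kahan~\cite{GK} performs $(n-1)^2$ eliminations. In 1989, Dongarra, Sorensen and Hammarling~\cite{DSH} blocked it; the resulting LAPACK routine \texttt{xGEBRD} still spends half of its arithmetic in matrix-vector products.

\medskip\noindent{\bf Multi-stage reduction.}
In 1996, Lang~\cite{Lang} gave a parallel band-to-bidiagonal algorithm, and in 1999 Gro{\ss}er and Lang~\cite{GL} studied the two-stage reduction. Bischof, Lang and Sun~\cite{BLS} developed successive band reduction for symmetric matrices. Ballard, Demmel and Dumitriu~\cite{BDD} and Ballard, Demmel and Knight~\cite{BDK} used it to reduce communication asymptotically. Our upper bounds are instances of these techniques, and we claim no new algorithm.

\medskip\noindent{\bf The cost of the vectors.}
Haidar, Kurzak and Luszczek~\cite{HKL} found that two stages can pay off even when vectors are computed. Solomonik, Ballard, Demmel and Hoefler~\cite{SBDH} note that known back-transformations cost $O(n^3)$ operations for each intermediate bandwidth. These works analyze particular algorithms. We know of no earlier proof that low communication forces additional eliminations.

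\medskip\noindent{\bf Communication lower bounds.}
Ballard, Demmel, Holtz and Schwartz~\cite{BDHS} proved $Q=\Omega(n^3/\sqrt M)$ for two-sided Householder reductions under a forward-progress assumption. In 2024, Eyraud-Dubois, Iooss, Langou and Rastello~\cite{EILR} obtained stronger bounds for fixed dependency graphs, including that of \texttt{xGEBD2}. Their bounds decay once the fast memory holds many columns. Our $\Omega(n^3)$ bound persists up to $M=\Theta(n^2)$, and it applies to all lists within the budget.

\medskip\noindent{\bf Tools.}
Cutting an execution into segments is due to Hong and Kung~\cite{HK}. We also use the classical relation between minors, disjoint paths and Menger's theorem, the degeneration of a subspace under diagonal scaling, and the two-variable Efron--Stein inequality. The choice of the core in Section~\ref{sec.barrier} imitates the extraction of a subgraph of large minimum degree from a dense graph.

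\section{Bidiagonalization Algorithms}
\label{sec.algos}

\subsection{Elimination lists}

Matrices are real and $n\times n$. A \emph{line} is a row or a column. A \emph{row step} is a triple $(I,i,k)$, where $I$ is a set of $\ell\ge2$ rows, $i\in I$ is the pivot, and $k$ is a column. The step multiplies the rows $I$ by an orthogonal matrix $W$ that maps the \emph{panel vector} $A(I,k)$ to a multiple of $e_i$. It counts as $\ell-1$ \emph{eliminations}. Column steps are defined by transposition. A Givens rotation or a Householder reflector is a step, and each tile factorization kernel of~\cite{FLRD} is a sequence of steps.

Let $A_t$ be the matrix after $t$ steps. Its \emph{pattern} $G_t$ follows the usual rule of fill. The pattern $G_0$ is full. A row step adds $I\times\{v\}$ for each column $v$ in which some row of $I$ has a position, and then removes $(I\setminus\{i\})\times\{k\}$. Column steps act likewise.

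A \emph{bidiagonalization list} is a fixed sequence of steps whose last pattern is bidiagonal and which has \emph{no idle step}: on at least one input, all its panel vectors are nonzero. We write $N$ for its number of eliminations. Intermediate patterns need not be banded, and a position may be filled and annihilated many times.

\subsection{Machine model}
\label{sec.machine}

The machine has a fast memory of $M$ words and an unbounded slow memory, which initially holds the input. An entry in the pattern occupies one word, and the transformation of a step occupies at least $\ell-1$ words. There are two operations, whose operands and results must be in fast memory:
\begin{itemize}
\item \emph{generate} the transformation of a step, and the new pivot entry, from the panel vector;
\item \emph{apply} this transformation to the entries where $I$ meets one other crossing line.
\end{itemize}
Transformations are generated in list order, and no operation is performed twice. Applications may be delayed and interleaved in any way that respects their operands. The \emph{traffic} $Q$ is the number of words moved between the memories. Since arithmetic is free, a kernel working on tiles in fast memory is covered whatever its internal organization.

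\subsection{One, two and three stages}

The algorithm \bidiag{} of~\cite{FLRD}, with flat TS trees and tile size $b$, produces an upper band matrix with $b$ superdiagonals. It annihilates each position at most once, so it performs at most $n^2$ eliminations. If $M\ge C_0b^2$, where $C_0$ is a large absolute constant, its $O((n/b)^3)$ kernels move $O(n^3/b)$ words.

The following standard procedure, $\chase(b,w)$, goes from $b$ to $w\le b$ superdiagonals. It makes one sweep for each $r=0,w,2w,\dots$ with $r+w<n$. Let $J_0=\{r+1,\dots,r+w\}$, and split the later indices into intervals $J_1,J_2,\dots$ of length $b$, the last one possibly shorter. Let $F_h$ consist of the first $\min\{w,|J_h|\}$ indices of $J_h$. For $h=1,2,\dots$, the sweep performs a Householder LQ factorization of the block $(F_{h-1},J_h)$ and then a QR factorization of the block $(J_h,F_h)$, with their updates.

Before a sweep, the trailing matrix is block upper bidiagonal for $J_0,J_1,\dots$, with a triangular first block. The sweep preserves this form and leaves the rows $J_0$ with $w$ superdiagonals. It also creates the zero blocks $(F_{h-1},J_h\setminus F_h)$ and $(J_h\setminus F_h,F_h)$. These give the required form for the next partition, which is $J_0'=F_1$, $J_h'=(J_h\setminus F_h)\cup F_{h+1}$.

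The number of eliminations is at most $\sum_{j\ge1}2w\max\{n-jw,0\}\le n^2$. If $M\ge C_0b^2$, a sweep moves $O(nb)$ words, for a total of $O(n^2b/w)$. If $M\ge C_0nb$, the whole band stays in fast memory and the total is $O(n^2)$.

These algorithms have no idle step. For \bidiag, this holds near any input that is already a band matrix with nonzero entries. In \chase, the panel vectors of row steps are nonzero if the input $A$ is nonsingular. For column steps, induction shows that the right basis vectors preceding the pivot span the same space as some initial segments of the sequences $e_y,\,A^TAe_y,\,(A^TA)^2e_y,\dots$, $y\le b$. A zero panel vector would mean that the next vector of one sequence lies in this span. That is a dependence among at most $n$ vectors forming initial segments. There is none when $A^TA$ is a suitable direct sum of Jacobi matrices, hence none for generic $A$.

Now take $w=\lfloor M/(C_0n)\rfloor$ and $b=\lfloor\sqrt{M/C_0}\rfloor$. One stage is \bidiag{} with tile size $1$. Two stages are \bidiag{} with tile size $w$, then $\chase(w,1)$. Three stages are \bidiag{} with tile size $b$, then $\chase(b,w)$, then $\chase(w,1)$. Adding their costs gives our upper bounds.

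\begin{theorem}
\label{th.upper}
For $C_0n\le M\le n^2$, there are bidiagonalization lists and executions with
\[
N\le n^2,\ Q=O(n^3);\qquad N\le2n^2,\ Q=O(n^4/M);\qquad N\le3n^2,\ Q=O(n^3/\sqrt M).
\]
\end{theorem}

\subsection{Comments}

\paragraph{Order of generation.} A runtime may reorder steps: we take as the list the order in which it generates them, provided that this order is itself a bidiagonalization list. The proviso is a real restriction. It can fail when a step is generated ahead of an earlier one whose panel it modifies, as in the overlapped version of \textsc{R-BiDiag} in~\cite{FLRD}.

\paragraph{What is counted.} We bound the number of eliminations, and hence the cost of replaying them. Methods that obtain the vectors without this replay, or that exploit zeros caused by cancellation, are outside our scope.

\section{Lower bounds}
\label{sec.lower}

We measure a pattern by the length $D$ at which alternating products of matrices with that pattern become nearly arbitrary. For a band of width $b$, one should think of $D\approx n/b$. While $D\ll n$, almost $n^2$ eliminations remain to be done. On the other hand, we shall see that $D$ cannot grow much during the next $(1-2\eps)n^2$ eliminations unless the traffic is large. Using this once gives the first threshold, and using it twice gives the second.

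Throughout, we fix a bidiagonalization list and $0<\eps<1/4$. Implied constants depend only on $\eps$. Each lemma is stated at the end of its proof.

\subsection{Counting the remaining eliminations}
\label{sec.shadow}

Let $D$ be odd. A \emph{$D$-tuple on $G$} is a tuple $B=(B_1,\dots,B_D)$ with $B_j$ supported in $G$ for odd $j$, and in $G^T$ for even $j$. \emph{Interface} $j$ is the index set between $B_j$ and $B_{j+1}$, with interfaces $0$ and $D$ at the two ends. Even interfaces index rows of $G$, and odd ones index columns. The product $\Pi(B)=B_1\cdots B_D$ has differential
\[
d\Pi_B(p)=\sum_{j=1}^D B_1\cdots B_{j-1}\,p_j\,B_{j+1}\cdots B_D,
\]
where $p$ ranges over the $D$-tuples on $G$. Let $\delta_D(G)$ be the maximum rank of $d\Pi_B$. It is attained on a dense open set, and $\delta_D(G)\le D|G|$.

We call $G$ \emph{$D$-linked} if some $\Pi(B)$ has no vanishing minor. Such a $G$ contains the support of a permutation matrix. Appending the transpose of this matrix and then the matrix itself leaves a product unchanged. Hence $G$ is also $(D+2)$-linked, and $\delta_L(G)$ is nondecreasing over all odd $L$.

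\paragraph{Running $D$ copies of the algorithm.}
Fix a run $A_0,A_1,\dots$ with nonzero panel vectors, and a time $t_0$. For each step, extend its matrix $W$ to an orthogonal matrix $W(a)$ with $W(a)a\in\R e_i$, depending smoothly on the direction of $a$ near the actual panel vector. Start from $D$ matrices $A^{(1)},\dots,A^{(D)}$ supported in $G_{t_0}$ and close to $A_{t_0}$. They form the tuple $(A^{(1)},A^{(2)T},A^{(3)},\dots)$.

At a row step, copy $1$ applies $W(a)$ for its own panel vector $a$. The other copies are paired as $(2,3),(4,5),\dots$. Suppose a pair has panel vectors $a$ and $c$. Let $g$ be $W(a)$ with its row $i$ replaced by row $i$ of $W(c)$. It is close to $W$, hence invertible. We have $ga\in\R e_i$. Moreover $g^Te_i$ is parallel to $c$, so $g^{-T}c\in\R e_i$. Apply $g$ to the rows $I$ of the first copy of the pair, and $g^{-T}$ to those of the second. Both copies acquire the new pattern, and the two factors cancel in $\Pi$. At a column step, the pairs are $(1,2),(3,4),\dots$ and copy $D$ is alone.

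This defines tuples $B^t$ on $G_t$, for $t\ge t_0$, which depend smoothly on $B^{t_0}$ in a small open set. They satisfy
\begin{equation}
\label{eq.gauge}
B_j^t=\gamma^t_{j-1}\,B_j^{t-1}\,(\gamma^t_j)^{-1}.
\end{equation}
Here $\gamma_j^t$ is \emph{local}: it is invertible, it differs from the identity only in the block $I\times I$ of step $t$, and it does so only if interface $j$ has the type (row or column) of that step.

Let $N'$ be the number of eliminations in $(t_0,t_1]$. Choose $B^{t_0}$ at which $d\Pi$ has maximum rank, and choose a complement of its kernel. For $p$ in this complement, let $p^t$ be the derivative of $B^t$ in the direction $p$. At each step, the outer factors $\gamma_0^t,\gamma_D^t$ depend only on the direction of the panel vector of the lone copy, that is, on $\ell-1$ numbers. Requiring all these numbers to have derivative zero imposes $N'$ linear conditions. On the resulting space $\cP$, the maps $\Delta^t(p)=d\Pi_{B^t}(p^t)$ satisfy
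\begin{equation}
\label{eq.delta}
\Delta^{t_0}\text{ is injective},\qquad \Delta^t(p)=\gamma_0^t\,\Delta^{t-1}(p)\,(\gamma_D^t)^{-1}\quad(t_0<t\le t_1).
\end{equation}

In general, a \emph{$D$-shadow} on $[t_0,t_1]$ consists of $D$-tuples $B^t$ on $G_t$, local matrices $\gamma_j^t$, a vector space $\cP$, and linear maps $p\mapsto p^t$ from $\cP$ to the $D$-tuples on $G_t$, such that \eqref{eq.gauge} and \eqref{eq.delta} hold. Its dimension is $\dim\cP$. Since $\Delta^{t_1}$ is injective, this dimension is at most $\delta_D(G_{t_1})$. We have shown the following.

\begin{lemma}
\label{lem.count}
If $(t_0,t_1]$ contains $N'$ eliminations, the run of $D$ copies gives a $D$-shadow of dimension at least $\delta_D(G_{t_0})-N'$. In particular, $\delta_D(G_{t_1})\ge\delta_D(G_{t_0})-N'$.
\end{lemma}

\subsection{From connectivity to dimension}

Let $G$ be $D$-linked, let $L$ be odd, and write $\delta_L$ for $\delta_L(G)$. We bound $\rho=\delta_{2L+D}-\delta_L$ from below.

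Choose an $L$-tuple whose product $\Pi$ is invertible and whose differential has an image $T$ of dimension $\delta_L$. Put $\mathfrak a=\Pi^{-1}T$ and $\mathfrak b=T\Pi^{-1}$. Both spaces contain all diagonal matrices, because diagonal scaling preserves patterns. Let $g$ be the transpose of a product of length $D$ with no vanishing minor. For invertible diagonal $\Lambda_1,\Lambda_2$, the matrix $\Pi\Lambda_1g\Lambda_2\Pi$ is a product of length $2L+D$. Varying its first $L$ and last $L$ factors shows that
\[
\dim\big(\Lambda_1^{-1}\mathfrak a\Lambda_1+g\,\Lambda_2\mathfrak b\Lambda_2^{-1}g^{-1}\big)\le\delta_L+\rho .
\]
Take $\Lambda_1=\Lambda_2=\operatorname{diag}(z^{2},z^{4},\dots,z^{2^n})$ and let $z\to0$. The scaled spaces $\Lambda_1^{-1}\mathfrak a\Lambda_1$ and $\Lambda_2\mathfrak b\Lambda_2^{-1}$ tend to spaces $\mathfrak a_0$ and $\mathfrak b_0$ of dimension $\delta_L$. These are spanned by matrix units, since they contain the diagonal and distinct off-diagonal positions are scaled by distinct nonzero powers of $z$. Put $\mathfrak c=g\mathfrak b_0g^{-1}$. Rank cannot increase in the limit, so $\dim(\mathfrak a_0+\mathfrak c)\le\delta_L+\rho$.

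Let $h=g\Lambda g^{-1}$ with $\Lambda$ generic diagonal. Then $h\mathfrak c\subseteq\mathfrak c$ and $\mathfrak ch\subseteq\mathfrak c$. As $\mathfrak a_0$ has dimension at most $\rho$ modulo $\mathfrak c$,
\begin{equation}
\label{eq.almost}
\dim(\mathfrak a_0+h\mathfrak a_0)\le\delta_L+2\rho,\qquad \dim(\mathfrak a_0+\mathfrak a_0h)\le\delta_L+2\rho .
\end{equation}
Every block $h(E^c,E)$ has rank $\min\{|E|,n-|E|\}$. Indeed, if $\Lambda$ is the indicator of a set $J$ of that size, the block is $g(E^c,J)\,g^{-1}(J,E)$, and neither $g$ nor $g^{-1}$ has a vanishing minor.

View $\mathfrak a_0$ as a set of positions, of density $x=\delta_L/n^2$. Let $x_c$ and $x_r$ be its densities in column $c$ and in row $r$. Left multiplication by $h$ acts on each column separately. So \eqref{eq.almost} gives $\sum_c n\min\{x_c,1-x_c\}\le2\rho$, and likewise for rows. If exactly one of two random positions $(r,c)$, $(r',c')$ lies in the set, then one of them differs in this respect from $(r',c)$. Therefore
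\[
x(1-x)\le\frac1n\sum_cx_c(1-x_c)+\frac1n\sum_rx_r(1-x_r)\le\frac{4\rho}{n^2}.
\]
Replacing $L$ by $2L+D$ thus raises $x$ by at least $x(1-x)/4$. Starting from $L=D$, a bounded number of replacements takes $x$ from $\eps$ to $1-\eps$. Call $G$ \emph{$D$-rich} if it is $D$-linked and $\delta_D(G)\ge(1-\eps)n^2$.

\begin{lemma}
\label{lem.amplify}
If $G$ is $D$-linked and $\delta_D(G)\ge\eps n^2$, then $G$ is $D'$-rich for some odd $D'=O(D)$.
\end{lemma}

\subsection{Phases and cuts}

A \emph{phase} is an interval $(t,t']$ of steps. The \emph{cone} of a line $u$ starts as $\{u\}$ at time $t$, and absorbs $I$ at each step whose set $I$ meets it. We write $\cone(u)$ for its value at time $t'$. A position of $G_t$, lying on lines $u$ and $v$, is \emph{read} by the phase if, just before some step $(I,i,k)$, one of their cones meets $I$ and the other contains $k$. In other words, its entry contributes to a panel vector of the phase. Until that happens, the fill rule keeps all positions joining the two cones in the pattern. So if the position is not read, $G_{t'}$ joins every line of $\cone(u)$ to every line of $\cone(v)$.

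Given a shadow, put $\Gamma_j=\gamma_j^{t'}\cdots\gamma_j^{t+1}$. By locality, row $v$ of $\Gamma_j^{-1}$ is supported in $\cone(v)$. Call $p\in\cP$ \emph{quiet} if all components of $p^t$ vanish at the positions read (transposed, for even $j$), and $p_j^{t'}=\Gamma_{j-1}p_j^t\Gamma_j^{-1}$ for all $j$. The \emph{load} of the phase is the codimension of the quiet subspace in $\cP$.

To describe failures of connectivity, let \emph{layer} $s\in\mathbb Z$ be a copy of the rows if $s$ is even, and of the columns if $s$ is odd. A \emph{cut} for $G$ partitions each layer into three colors $X_s,C_s,Z_s$, such that
\begin{itemize}
\item no position of $G$ joins a line of $X_s$ to a line of $Z_{s+1}$;
\item $X_s$ is the whole layer when $|s|$ is large;
\item $\sum_s|C_s|<n$.
\end{itemize}

A cut for $G_t$ can be pulled back through step $t=(I,i,k)$. In every layer $s$ of the type of $I$, proceed as follows.
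\begin{enumerate}
\item If $I\subseteq C_s$, change nothing.
\item If $i\notin C_s$, give all of $I$ the color of $i$.
\item Otherwise, give all of $I$ the color of some $j\in I\setminus C_s$. If this color is $X$ and $k\in Z_{s+1}$, move $k$ to $C_{s+1}$. If it is $Z$ and $k\in X_{s-1}$, move $k$ to $C_{s-1}$.
\end{enumerate}
The sum $\sum_s|C_s|$ does not increase, since $i$ leaves $C_s$ in case~3. We check the first condition for $G_{t-1}$. A position outside the lines $I$ is also in $G_t$, and its two lines can only have moved to $C$. If a position joins $I$ to a line $v\ne k$, then $G_t$ joins all of $I$ to $v$, so any color taken from a member of $I$ is admissible. If a position joins $I$ to $k$, then $G_t$ joins $i$ to $k$. This settles case~2, and case~3 is settled by recoloring $k$.

Now pull a cut back through a whole phase, using superscripts for times. By the rule, if $u\in X_s^t$ then some line of $\cone(u)$ is in $X_s^{t'}$. If the position joining $u$ and $v$ is not read, this line is joined to all of $\cone(v)$. This gives the next lemma.

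\begin{lemma}
\label{lem.cut}
A cut for $G_{t'}$ pulls back to a cut for $G_t$. If $u\in X_s^t$ is joined to $v$ by a position of $G_t$ that the phase $(t,t']$ does not read, then $\cone(v)\cap Z_{s+1}^{t'}=\emptyset$.
\end{lemma}

\subsection{Few phases preserve connectivity}
\label{sec.barrier}

This is the main part of the argument. Put $d=\eps n/4$. Suppose that $G_{t_0}$ is $D$-linked, that we have a $D$-shadow of dimension at least $\eps n^2$ on $[t_0,t_1]$, and that $(t_0,t_1]$ is divided into $R\ge1$ phases of load at most $d^2/16$. We show that $G_{t_1}$ is $O(RD)$-linked.

\subsubsection{The core}

For subspaces $U,V\subseteq\R^n$, let $U\otimes V$ be the space of matrices with columns in $U$ and rows in $V$. Choose $U,V$ to maximize
\[
\dim\big(\Delta^{t_0}(\cP)\cap(U\otimes V)\big)-d\,(\dim U+\dim V),
\]
and let $\cT$ be this intersection, the \emph{core}. Taking $U=V=\R^n$ shows that the maximum is positive. Since $\dim\cT\le\dim U\dim V$, both $U$ and $V$ have dimension greater than $d$. By maximality,
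\begin{equation}
\label{eq.degree}
\text{if $\tilde V\subseteq V$ has codimension $r$, then $\cT\cap(U\otimes\tilde V)$ has codimension at least $dr$ in $\cT$,}
\end{equation}
and likewise for $U$. Replace $\cP$ by the preimage of $\cT$; loads do not increase. Starting from $U$ and $V$ at time $t_0$, define $U^t=\gamma_0^tU^{t-1}$ and $V^t=(\gamma_D^t)^{-T}V^{t-1}$. By \eqref{eq.delta}, we have $\Delta^t(\cP)\subseteq U^t\otimes V^t$, and \eqref{eq.degree} holds at all times.

Take any cut for $G_{t_1}$ and pull it back to $t_0$. At time $t$, call layer $s$
\begin{itemize}
\item \emph{hidden} if the coordinate projection onto $Z_s^t$ of $U^t$ (for even $s$) or of $V^t$ (for odd $s$) has dimension at least $d/4$;
\item \emph{crowded} if $|C^t_{s-D}|+\dots+|C^t_s|>d/8$.
\end{itemize}
At each time, at most $8n(D+1)/d\le64D/\eps$ layers are crowded.

\subsubsection{At time $t_0$, hidden layers are crowded}

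A permutation in $G_{t_0}$, followed back and forth, covers the layers by $n$ disjoint paths. Each path starts in $X$ and can leave $X$ only through $C$. So the layers up to $s-D$ contain at least $n-|X_{s-D}|$ lines of color $C$. It follows that $m=|C_{s-D+1}|+\dots+|C_s|$ is smaller than $|X_{s-D}|$.

Every path from $X_{s-D}$ to $Z_s$ through consecutive layers meets one of these $m$ lines. Group the paths by the first such line. This shows that the block $(X_{s-D},Z_s)$ of any product across these layers has rank at most $m$. As $G_{t_0}$ is $D$-linked, $\min\{|X_{s-D}|,|Z_s|\}\le m$, and hence $|Z_s|\le m$. If $s$ is not crowded, then $|Z_s|\le d/8$, so $s$ is not hidden.

\subsubsection{One phase hides few new layers}

Consider a phase $(t,t']$, and a layer $s$ that is hidden at $t'$ and crowded at neither $t$ nor $t'$. We claim that $s-D$ is hidden at $t$.

Assume that $s$ is odd; the other case follows by transposing the products. Identify layer $s-D+j$ with interface $j$, and index the colors by $j$. Primed symbols refer to time $t'$ and unprimed ones to time $t$.

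For a vector $x$ supported in $Z_D'$, put $x_j=B'_{j+1}\cdots B'_Dx$. Require $x_j$ to vanish on $C'_j$ for all $j<D$. These are at most $d/8$ linear conditions. Under them, the cut property gives, by descending induction, that each $x_j$ is supported in $Z'_j$. Since $s$ is hidden, there are $r\ge d/8$ such vectors $x^1,\dots,x^r$ that are independent as linear forms on $V'$.

By \eqref{eq.degree}, the map $p\mapsto(\Delta'(p)x^1,\dots,\Delta'(p)x^r)$ has rank at least $dr$. On the quiet subspace its rank is at least $dr-d^2/16\ge dr/2$. Consequently
\[
Y=\operatorname{span}\{\Gamma_0^{-1}\Delta'(p)x^a:\ p\text{ quiet},\ 1\le a\le r\}\subseteq U^t
\]
has dimension at least $d/2$. For quiet $p$ and $x=x^a$, Equation~\eqref{eq.gauge} gives
\[
\Gamma_0^{-1}\Delta'(p)x=\sum_{j=1}^DB_1\cdots B_{j-1}z_{j-1},\qquad z_{j-1}=p^t_j\,\Gamma_j^{-1}x_j .
\]
The vector $z_{j-1}$ vanishes on $X_{j-1}$. Indeed, suppose that $u\in X_{j-1}$ and $p^t_j(u,v)\ne0$. This position is not read, so $\cone(v)$ avoids $Z'_j$ by Lemma~\ref{lem.cut}. Hence $(\Gamma_j^{-1}x_j)(v)=0$.

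Write $\R^E$ for the vectors supported in $E$. We have $z_j\in\R^{Z_j\cup C_j}$, and the cut property gives $B_j\R^{Z_j}\subseteq\R^{Z_{j-1}\cup C_{j-1}}$. Splitting off the part in $C_j$ at each interface, we obtain
\[
Y\subseteq\R^{Z_0}+\sum_{j=0}^{D-1}B_1\cdots B_j\,\R^{C_j}.
\]
The last sum has dimension at most $d/8$. Thus $U^t\cap\R^{Z_0}$ has dimension at least $3d/8$, which proves the claim.

Each phase therefore increases the number of hidden layers by at most $128D/\eps$. At time $t_1$, every cut has at most $64(2R+1)D/\eps$ hidden layers.

\subsubsection{A vanishing minor gives many hidden layers}

Suppose that $G_{t_1}$ is not $L$-linked, with $L$ odd. Then some $m\times m$ minor, with rows $E_0$ and columns $E_L$, vanishes for all $L$-tuples. There cannot be $m$ disjoint paths through consecutive layers from $E_0$ in layer $0$ to $E_L$ in layer $L$: putting ones on them and zeros elsewhere would make the minor $\pm1$. By Menger's theorem, a set $C$ of fewer than $m$ lines, taken from these layers, meets all such paths.

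For $0\le s\le L$, let $X_s$ consist of the lines reached from $E_0$ by paths avoiding $C$, and let $Z_s$ consist of the other lines outside $C$. No position joins $X_s$ to $Z_{s+1}$. Moreover $|Z_0|\le n-m$ and $|X_L|\le n-m$.

We form two cuts. For the first, move $Z_0$ into $C_0$ and give color $X$ to all layers outside $[0,L]$. For the second, start again from the same partition, exchange $X$ and $Z$, and renumber layer $s$ as $-s$. Then move $Z_{-L}$ into $C_{-L}$ and give color $X$ to all layers outside $[-L,0]$. Each cut has fewer than $n$ lines of color $C$.

Let $0<s<L$ with $|C_s|\le d/2$. The space $U^{t_1}$ or $V^{t_1}$ has dimension greater than $d$, so one of its projections onto $X_s$ and $Z_s$ has dimension at least $d/4$. Thus $s$ is hidden in the first cut, or $-s$ is hidden in the second. At most $8/\eps$ layers have $|C_s|>d/2$, whence
\[
L-1\le 128(2R+1)D/\eps+8/\eps\le392RD/\eps .
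\]
We have proved the following.

\begin{lemma}
\label{lem.barrier}
Let $G_{t_0}$ be $D$-linked. Suppose that, for a $D$-shadow of dimension at least $\eps n^2$ on $[t_0,t_1]$, the steps are divided into $R\ge1$ phases of load at most $\eps^2n^2/256$. Then $G_{t_1}$ is $L$-linked for every odd $L\ge400RD/\eps$.
\end{lemma}

\subsection{The two thresholds}
\label{sec.thresholds}

Fix an execution, and put $\lambda=1+Q/n^2$. Suppose that $G_{t_0}$ is $D$-rich with $D\le\eps n/3$. The last pattern has at most $3n$ positions, so its $\delta_D$ is at most $\eps n^2$. By Lemma~\ref{lem.count},
\begin{equation}
\label{eq.remain}
\text{at least $(1-2\eps)n^2$ eliminations follow time $t_0$.}
\end{equation}
Let $t_1$ be the last time such that $(t_0,t_1]$ contains at most $(1-2\eps)n^2$ eliminations. A step contains fewer than $n\le\eps n^2$ of them, so this interval contains at least $(1-3\eps)n^2$. The shadow of Lemma~\ref{lem.count} has dimension at least $\eps n^2$.

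Put $S=\eps^2n^2/(768D)$, and suppose that $M\le S$. Charge one unit for each word loaded, and one for each entry of $A_{t_0}$ when it is computed. Nothing is computed twice, so the total charge is at most $Q+n^2$. One operation is charged at most $M$. We can therefore divide the execution into $O(\lambda D)$ segments, each charged at most $2S$. Since generation follows the list, the steps of $(t_0,t_1]$ generated in one segment form a phase $(t,t']$.

To bound the load of this phase, return to the run of $D$ copies. There, an entry of a matrix $A_\tau$, $\tau\ge t_0$, corresponds to $D$ numbers. A transformation after $t_0$ corresponds to the directions of $D$ panel vectors, that is, to $D(\ell-1)$ numbers. Each machine operation for a step after $t_0$ corresponds to a smooth map on these numbers. The words present at the start of the segment, together with those charged during it, account for at most $3SD$ numbers. These determine the counterparts of all such entries and transformations that are in fast memory at any moment of the segment.

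The transformations of the phase are in fast memory during the segment. So is every entry of $A_t$ that the phase reads. Indeed, it is a panel entry of the phase, or else an operand of an application that lies between the generations of two steps of the phase. Hence a direction $p$ along which the $3SD$ numbers have derivative zero is quiet. The load is at most $3SD=\eps^2n^2/256$.

By Lemma~\ref{lem.barrier}, $G_{t_1}$ is $L$-linked for some odd $L=O(\lambda D^2)$ with $L\ge D$. Also $\delta_L(G_{t_1})\ge\delta_D(G_{t_1})\ge\eps n^2$. By Lemma~\ref{lem.amplify},
\begin{equation}
\label{eq.stage}
G_{t_1}\text{ is $D'$-rich for some }D'=O(\lambda D^2).
\end{equation}

The full pattern is $1$-rich. Let $c>0$ be small enough and $n$ large enough, in terms of $\eps$, and let $M\le cn^2$. By \eqref{eq.stage}, after at least $(1-3\eps)n^2$ eliminations the pattern is $D_1$-rich, with $D_1=O(\lambda)$. If $\lambda\le cn$, then \eqref{eq.remain} applies at that time, and
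\[
N\ge(2-5\eps)n^2 .
\]
If $\lambda\le c\min\{n^2/M,n^{1/3}\}$, then $M\le\eps^2n^2/(768D_1)$, and we can use \eqref{eq.stage} a second time. After at least $(1-3\eps)n^2$ further eliminations the pattern is $D_2$-rich, with $D_2=O(\lambda^3)$ and hence $D_2\le\eps n/3$. Now \eqref{eq.remain} gives
\[
N\ge(3-8\eps)n^2 .
\]
Renaming $\eps$, and decreasing $c$ to absorb the term $1$ in $\lambda$, we reach the main result.

\begin{theorem}
\label{th.main}
For every $\eps>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $M\le cn^2$. Every execution of a bidiagonalization list on the machine of Section~\ref{sec.machine} satisfies:
\begin{enumerate}
\item[(i)] if $N\le(2-\eps)n^2$, then $Q\ge c\,n^3$;
\item[(ii)] if $N\le(3-\eps)n^2$, then $Q\ge c\min\{n^4/M,\ n^{7/3}\}$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $n^{5/3}\le M\le c_\alpha n^2$, Theorems~\ref{th.upper} and~\ref{th.main} give the least traffic achievable with $\alpha n^2$ eliminations:
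\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
Budget & $1\le\alpha<2$ & $2\le\alpha<3$ & $\alpha\ge3$\\ \hline
Least traffic & $\Theta(n^3)$ & $\Theta(n^4/M)$ & $O(n^3/\sqrt M)$\\ \hline
\end{tabular}
\end{center}

\subsection{Arbitrary blocking of the updates}
\label{sec.linear}

Routines such as \texttt{xGEBRD} store partial sums and never form most of the matrices $A_t$. We extend the first threshold to a \emph{linear machine} that covers them.

Each step is now a Householder reflector or a Givens rotation, parametrized rationally by indeterminates. With annihilated entries replaced by zero, every entry of $A_t$ is a linear form in the input entries. A word holds a linear form whose coefficients are rational functions of the parameters generated so far. The machine may form any linear combination, with such coefficients, of the words in fast memory. Parameters are stored for free, and recomputation is allowed. Steps are generated in list order, each at a moment when its panel entries are in fast memory.

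Take $t_0=0$, $D=1$, and $t_1$ and $S$ as in Section~\ref{sec.thresholds}, with $M\le S$. Let $H$ be the set of positions never annihilated up to time $t_1$, so that $|H|\ge\eps n^2$. We use a simpler shadow: $B^t=0$, all $\gamma_j^t$ are the identity, $\cP$ consists of the matrices supported in $H$, and $p^t=p$. The load of a phase is then the number of positions of $H$ that it reads.

Divide the execution into $O(\lambda)$ segments of at most $S$ loads. Consider one segment, with phase $(t,t']$, and let $K$ be the field of the parameters generated before it. The words initially in fast memory, and the older words loaded during the segment, span a $K$-space $\mathcal L$ of dimension at most $2S$. Every form computed in the segment is a combination of elements of $\mathcal L$, with coefficients that may involve the new parameters. A $K$-linear equation satisfied by $\mathcal L$ is therefore satisfied identically by each panel entry of the phase. So these entries lie in $\mathcal L$ whenever the new parameters are given admissible numerical values.

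Suppose that the phase reads $(u,v)\in H$, and consider the first step at which it does. Reflectors and rotations can be specialized to diagonal sign matrices and to signed transpositions. We can thus choose the new transformations to carry the entry $A_t(u,v)$, unchanged up to sign, into the panel of that step. Hence $A_t(u,v)\in\mathcal L$. On the other hand, the forms $A_t(u,v)$, $(u,v)\in H$, are independent over $K$: when all earlier transformations are specialized to sign matrices, they become distinct input entries, up to sign. So the load is at most $2S$. Lemmas~\ref{lem.barrier} and~\ref{lem.amplify} give \eqref{eq.stage} with $D=1$, and \eqref{eq.remain} finishes the proof as before.

\begin{theorem}
\label{th.linear}
Part (i) of Theorem~\ref{th.main} holds on the linear machine.
\end{theorem}

\subsection{Distributed memory}

Consider $P$ processors with $M=\mu n^2/P$ words each, for a constant $\mu$. In a \emph{superstep}, each processor performs operations of Section~\ref{sec.machine} on its own data, and then data are exchanged arbitrarily. No operation is repeated, and the list is taken in order of generation, superstep by superstep and processor by processor. A sequential machine with a fast memory of $M$ words simulates a superstep by loading, running and storing each processor in turn. This moves at most $2\mu n^2$ words, so Theorem~\ref{th.main} yields the following.

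\begin{theorem}
\label{th.bsp}
Fix $\eps,\mu>0$, and let $n$ and $P$ be large enough. In this model, a bidiagonalization list needs $\Omega(n)$ supersteps if $N\le(2-\eps)n^2$, and $\Omega(\min\{P,n^{1/3}\})$ supersteps if $N\le(3-\eps)n^2$. The constants depend only on $\eps$ and $\mu$.
\end{theorem}

For large $\mu$ and $P\le n$, the two-stage algorithm uses $O(P)$ supersteps. Each of its $O(P)$ panels is factored on one processor and broadcast. The trailing matrix is distributed by columns or by rows, as the update requires, and the final band is gathered on one processor. For $P\le n^{1/3}$, Theorem~\ref{th.bsp} says that no way of distributing the band reduction synchronizes asymptotically less, short of $(3-o(1))n^2$ eliminations.

\subsection{Comments}

\paragraph{Critical paths.} Suppose that the list consists of $T$ rounds, each made of disjoint rotations on rows only or on columns only. A phase of $\lfloor\frac12\log_2n\rfloor$ rounds has $O(n\log n)$ panel entries, each depending on at most $\sqrt n$ positions. Its load for the shadow of Section~\ref{sec.linear} is $o(n^2)$, so we may take $R=O(1+T/\log n)$ in Lemma~\ref{lem.barrier}. It follows that $N\le(2-\eps)n^2$ forces $T=\Omega(n\log n)$. In this round model, the Greedy scheme that is shown in~\cite{FLRD} to be best among alternating algorithms is within a constant factor of the best list below the first threshold.

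\paragraph{Other initial and final patterns.} The upper triangular pattern is $3$-rich, because a generic matrix is the product of an upper and a lower triangular matrix. Theorem~\ref{th.main} therefore also holds for the bidiagonalization of the factor $R$ in \textsc{R-BiDiag}. The last pattern entered the proof only through having at most $3n$ positions, so a tridiagonal target is covered as well.

\section{Conclusion}
\label{sec.conclusion}

For structural elimination lists executed in our model, the stages of band reduction are a necessity. Escaping cubic traffic requires twice the eliminations of Golub and Kahan, up to lower-order terms. For $n^{4/3}\ll M\ll n^2$, matching the traffic of matrix multiplication requires three times as many. For $M\ge n^{5/3}$, a fraction of the second or third stage buys at most a constant factor.

Three questions remain. The first is the optimal traffic for budgets between $2n^2$ and $3n^2$ when $M<n^{5/3}$, where our bounds do not match. The second is whether the threshold at $3n^2$ survives recomputation, and whether both thresholds survive out-of-order generation. The third is whether $O(\sqrt P)$ synchronizations are possible with $O(n^2)$ eliminations, or whether further thresholds appear as $P$ grows.

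\end{document}
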